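# Boson peak and Young modulus in a sparse random matrix model of a glass with equilibrated bonds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical matrix $M=BB^T$ with Gaussian nearest-neighbour bonds on the simple cubic lattice is studied without a mean-field approximation. The bonds are assumed to be in thermal equilibrium, so that each realization is weighted by its vibrational partition function $(\det M)^{-1/2}$. In this ensemble the Young modulus has exactly the same distribution as the modulus of a certain network of ordinary springs. For a small excess $\kappa$ of bonds we prove that the mean modulus lies between $c\kappa$ and $1.98\kappa$. We also prove that the mean integrated density of states, divided by the Debye law, has a peak of height of order $\kappa^{-1/2}$ at a frequency of order $\kappa$.

## 1. Introduction

Glasses have more soft vibrations than their elastic moduli would suggest. This excess, the boson peak, is strongest in solids that have barely enough bonds to be rigid. If $\kappa$ is the relative excess of bonds, effective medium theory predicts that the modulus and the peak frequency vanish as $\kappa$, while the relative height of the peak grows as $\kappa^{-1/2}$ [1].

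Conyuh, Beltukov and Parshin [2] proposed a lattice model of such a solid, in which extra columns are inserted into a sparse square matrix. Replacing it by a dense correlated Wishart matrix, they found the Young modulus $E=2\kappa$ and the shape of the peak. The replacement becomes numerically accurate for long bonds [3], and its recent extensions neglect nonplanar diagrams [4]. Nearest-neighbour bonds provide no small parameter that would justify it. We know of no proof of these exponents for a disordered lattice with a fixed interaction range.

A glass inherits its bonds from a liquid, where a structure is visited more often if its vibrational entropy is larger [5]. Near the rigidity threshold this bias can make a network heterogeneous [6]. In this paper we ask what happens to the model of [2] when its bonds are sampled in this way. We show that all three exponents hold for the sparse matrix itself.

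The closest mathematical work is that of Spencer and Zirnbauer [7]. Following Fyodorov, they weighted band matrices by an inverse determinant and passed to a sigma-model approximation. They analysed it through the convexity of a log-determinant, which we also use. Our action is exact but not uniformly convex. We therefore combine convexity with reflection positivity, as Magazinov and Peled did for random surfaces [8]. Gaussian mixtures for non-convex gradient fields appear in [9], and the use of minimal cuts to bound moments follows [10].

## 2. Random matrix model

Consider $N=L^3$ unit masses with scalar displacements $u_x$ on a periodic cubic lattice, where $L$ is a power of two. Edges are oriented along the axes, $\nabla u$ is the field of differences along edges, and $\Delta=\nabla^T\nabla$. For an edge field $\psi$, let $\psi_x\in\mathbb R^6$ list its outward values at $x$. In particular, $\nabla_xu=(u_y-u_x)_{y\sim x}$.

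Each site carries one column of $B$. Independently, with probability $z/(1+z)$, it carries a second one. Let $D$ be the set of doubled sites, so there are $K=N+|D|$ columns. A column $j$ at the site $x$ is $b_j=\nabla_x^Ta_j$, with independent standard Gaussian vectors $a_j\in\mathbb R^6$. This is the matrix of [2], with independent insertions. We write $\nabla_j,\psi_j$ for $\nabla_x,\psi_x$.

The Young modulus of a realization is
$$E_B=\frac1N\min_uU_B(\xi+\nabla u),\qquad U_B(\psi)=\sum_j(a_j\cdot\psi_j)^2,$$
where $\xi$ equals $1$ on edges along the first axis and $0$ on the others. Note that $U_B(\nabla u)=u^TMu$. Determinants and inverses of dynamical matrices are taken on the subspace $\sum u_x=0$, and $G=M^{-1}$.

In the *equilibrium ensemble* the law of $(D,a)$ is multiplied by
$$\int e^{-u^TMu/2T}du\ \propto\ (\det M)^{-1/2}$$
and normalized. The result does not depend on $T$, and we denote its average by $\langle\cdot\rangle$. For a dense Wishart matrix this weight only lowers $K$ by one, so the approximation of [2] makes the same predictions with and without it.

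Fix $z$ and let $L\to\infty$ along any subsequence for which $\langle|D|\rangle/N$, $\langle E_B\rangle$ and the mean distribution of eigenfrequencies converge. Call the limits $\kappa$, $E$ and $d\mathcal N(\omega)$. Thus $\mathcal N$ is the integrated density of states, and its Debye value is $\mathcal N_D(\omega)=\omega^3/(6\pi^2E^{3/2})$. Below, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

**Theorem.** *In the equilibrium ensemble, for all sufficiently small $z>0$, we have $\kappa\asymp z^2$ and*
$$c\kappa\le E\le1.98\,\kappa,\tag{1}$$
$$\mathcal N(\omega)\le C\min\Big\{\frac{\omega^3}{\kappa^{3/2}}+\frac{\omega^4}{\kappa^3},\ \frac{\omega^2}{\kappa}\Big\}\quad\text{for all }\omega>0,\tag{2}$$
$$\mathcal N(\omega)\ge\frac{c\,\omega^3}{\kappa^{3/2}}\quad\text{for }\omega\le\kappa^{3/2},\qquad\mathcal N(C\kappa)\ge c\kappa.\tag{3}$$
*Consequently $\mathcal N/\mathcal N_D\asymp1$ for $\omega\le\kappa^{3/2}$, while $\max\mathcal N/\mathcal N_D\asymp\kappa^{-1/2}$. Every frequency $\omega_b$ at which this ratio reaches half of its maximum satisfies $\omega_b\asymp E\asymp\kappa$.*

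In the proofs $z$ is small and $L$ is large depending on $z$. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm.

## 3. Equivalent spring network

Fix $D$, and let $m_x\in\{1,2\}$ be the number of columns at $x$. Take independent variables $s_x$ with laws $\chi^2_{m_x}$, and put a spring of stiffness $s_x+s_y$ on each edge $xy$. The energy form and the dynamical matrix of this network are
$$U_s(\psi)=\sum_{e=xy}(s_x+s_y)\psi_e^2,\qquad H=\sum_xs_x\nabla_x^T\nabla_x.$$
Its modulus $E_s$ is defined like $E_B$. Before any weighting, Gaussian integration gives
$$\mathbb E\,e^{-U_B(\psi)/2}=\prod_x(1+|\psi_x|^2)^{-m_x/2}=\mathbb E\,e^{-U_s(\psi)/2}.\tag{4}$$
Substituting $\psi=\lambda\xi+\nabla u$ and integrating over $u$, we obtain
$$\mathbb E\big[(\det M)^{-1/2}e^{-\lambda^2NE_B/2}\big]=\mathbb E\big[(\det H)^{-1/2}e^{-\lambda^2NE_s/2}\big].$$
Both sides are finite, as shown in Section 4.1. Now weight the law of $s$ by $(\det H)^{-1/2}$. For every $D$ there are three consequences.

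1. The moduli $E_B$ and $E_s$ have the same law, since their Laplace transforms agree.
2. The thermal displacement $u$, which is centred Gaussian with covariance $G$ given $B$, has the same averaged law as a centred Gaussian vector with covariance $H^{-1}$. This is (4) with $\psi=\nabla u$. We couple the two models so that they share $(D,u)$.
3. Since $\det H$ is homogeneous of degree $N-1$, the sum $\sum s_x$ is independent of the ratios $s_x/s_y$ and has the law $\chi^2_n$, where $n=|D|+1$.

The mean stiffness of a spring is therefore $2n/N$, in agreement with [2]. The main task is to show that this stiffness is not concentrated on rare sites.

Put $t_x=\log s_x$ and $\zeta=z\sqrt{\pi/2}$. After summation over $D$, the density of $t$ is
$$Z_\zeta^{-1}(\det H)^{-1/2}\prod_xs_x^{1/2}\big(1+\zeta s_x^{1/2}\big)e^{-s_x/2}.\tag{5}$$
Given $t$, the sites belong to $D$ independently, with probabilities $\zeta\sqrt{s_x}/(1+\zeta\sqrt{s_x})$.

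At $\zeta=0$ write the density as $e^{-S}$ and the average as $\langle\cdot\rangle_0$. Let $w_{xy}=s_xs_y|\nabla_xH^{-1}\nabla_y^T|^2$. Differentiating twice and using $\sum_yw_{xy}=s_x\operatorname{tr}\nabla_xH^{-1}\nabla_x^T$, we find
$$\theta^TS''\theta\ge\frac12\sum_{\{x,y\}}w_{xy}(\theta_x-\theta_y)^2,\qquad w_{xy}\ge\frac{s_xs_y}{H_{xx}^2}\quad\text{for }x\sim y.\tag{6}$$
The last inequality holds because the effective resistance between $x$ and $y$ is at least $1/H_{xx}$. In particular, $S$ is convex.

## 4. Distribution of the spring constants

### 4.1. Chessboard estimates

A *cube* of side $\ell$ is a translate of $[0,\ell]^3$ by a vector in $\ell\mathbb Z^3$, where $\ell$ is a power of two. We write $t_Q$ for the mean of $t$ over a cube $Q$, and $\bar t$, $\bar s$ for means over the lattice.

The determinant in (5) is a Gaussian integral with nearest-neighbour interaction, whose field can be pinned at any site. Hence (5) is reflection positive in planes of sites. Let $F\ge0$ be a function of $t$ on one cube of side $\ell\le L/2$. Copy it to all cubes by reflections in faces, and put $\|F\|_\ell=\langle\prod\text{copies}\rangle^{\ell^3/N}$. The chessboard estimate [11] states that
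$$\Big\langle\prod_iF_i\Big\rangle\le\prod_i\|F_i\|_\ell$$
for functions on distinct cubes. It implies that $\|\cdot\|_\ell$ is subadditive, and that $\|F\|_\ell\le\|F\|_{\ell'}$ if $F$ depends only on a subcube of side $\ell'$. Hölder's inequality for this norm follows from its definition.

Since $(1+\zeta\sqrt s)e^{-s/4}\le e^{\zeta^2}$, the substitution $s\to2s$ gives
$$1\le Z_\zeta/Z_0\le\sqrt2\,e^{\zeta^2N},\qquad\langle F\rangle\le\sqrt2\,e^{\zeta^2N}\langle F\rangle_0\tag{7}$$
for every $F\ge0$ that depends only on $\nabla t$.

A uniform spanning tree contains a given edge with probability $(N-1)/3N$. The matrix-tree theorem and Jensen's inequality therefore give
$$\log\det H\ge\frac{N-1}{3N}\sum_{e=xy}\max(t_x,t_y)=(N-1)\bar t+\frac{N-1}{6N}\sum_e|\nabla_et|.$$
Thus
$$Z_0e^{-S}\le\exp\Big(\frac{\bar t}2-\frac N2e^{\bar t}-\frac{N-1}{12N}\sum_e|\nabla_et|\Big).$$
Also $Z_0\ge c^N$, from the region where all $|t_x|\le1$. Integrate over $\bar t$ and over the differences along a fixed spanning tree. As $0.083<1/12$, this shows that $Z_0<\infty$ and $\langle\exp(0.083\sum_e|\nabla_et|)\rangle_0\le C^N$.

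Each edge lies in four unit cubes. So (7) and the chessboard estimate with $\ell=1$ give the first of the bounds
$$\Big\langle\exp\Big(0.083\sum_{e\in A}|\nabla_et|\Big)\Big\rangle\le C^{|A|},\qquad\Big\|\exp\Big(\frac1{50}\sum_{e\in A}|\nabla_et|\Big)\Big\|_\ell\le C^{|A|}.\tag{8}$$
Here $A$ is any set of edges, contained in one cube in the second bound. The second bound follows from the first, because the copies of $A$ cover an edge at most four times.

### 4.2. Averages over large cubes

Let $\varphi=\sum f_xt_x$, where $f$ is supported in a cube of side $\ell\le L/2$, $\sum f_x=0$ and $|f_x|\le8\ell^{-3}$. We prove that, for $\gamma=1/2000$ and all large $\ell$,
$$\big\|\exp(\ell^\gamma|\varphi|)\big\|_\ell\le Ce^{\zeta^2\ell^3}.\tag{9}$$
By (7) we may take $\zeta=0$.

Call a site of the cube *good* if it is interior and all six of its edges have $|\nabla_et|\le\frac1{10}\log\ell$. Call the other sites bad. Put $R=4000$, and let $O_x$ be the box of interior sites within sup-distance $2R$ of $x$. The cube is *regular* if it has at most $\ell^{3-2\gamma}$ bad sites and each $O_x$ has fewer than $R$.

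By (8), the number of bad sites has norm at most $C\ell^{3-4\gamma}$. Also, $R$ bad interior sites require $R/2$ distinct steep edges. Hence
$$\|1_{\rm irregular}\|_\ell\le C\ell^{-2\gamma}+C\ell^{3-R/1000}=o(1).$$

For each site $x$ of a regular cube, choose $\hat x\in O_x$ within distance $R$ of $x$ such that the three coordinate planes through $\hat x$ contain no bad site of $O_x$. If $x\sim y$, then $\hat x$ and $\hat y$ are joined within these planes by a good path of bounded length in $O_x\cap O_y$.

Put $\Theta=200\log\ell$. Suppose that $|\nabla\theta|\le\Theta$ on the cube, and let $I$ be the sum of $(\nabla_e\theta)^2$ over edges with two good ends. Apply the Poincaré inequality to $x\mapsto\theta_{\hat x}$, and bound $\theta_x-\theta_{\hat x}$ along a shortest path. This gives
$$\Big|\sum f_x\theta_x\Big|\le C\ell^{-1/2}I^{1/2}+C\Theta\ell^{-2\gamma}.\tag{10}$$
The decaying factor $\ell^{-1/2}$ is where three dimensions are needed.

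Let $y_0$ be the median of $\varphi$. Let $\mathcal A_+$ and $\mathcal A_-$ be the events $\varphi\ge y_0+\ell^{-\gamma}$ and $\varphi\le y_0$, each with the added condition $|\nabla t|\le\Theta$ on the cube. By (8), the failure of that condition has norm $o(1)$.

Suppose that $t+\theta$ and $t-\theta$ satisfy all reflected copies of $\mathcal A_+$ and $\mathcal A_-$, respectively. Then $|\nabla\theta|\le\Theta$ everywhere. In every cube that is regular for $t$, (10) forces $I\ge c\ell^{1-2\gamma}$. At the point $t+\lambda\theta$ with $|\lambda|\le1/\Theta$, the edges counted in $I$ have $w_{xy}\ge c\ell^{-3/10}$. Integrating (6) over $\lambda$, we obtain
$$S(t+\theta)+S(t-\theta)-2S(t)\ge2\sqrt\ell\;\#\{\text{cubes regular for }t\}.$$

The Prékopa–Leindler inequality [12] states that $F_+(t+\theta)F_-(t-\theta)\le F(t)^2$ for all $t,\theta$ implies $\int F_+\int F_-\le(\int F)^2$. Here it yields
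$$\|1_{\mathcal A_+}\|_\ell\,\|1_{\mathcal A_-}\|_\ell\le\big(e^{-\sqrt\ell}+\|1_{\rm irregular}\|_\ell\big)^2=o(1).$$
The norm of an event is at least its probability. Therefore $\pi(y)=\|1_{\varphi\ge y}\|_\ell$ satisfies $\pi(y_0)\ge1/2$ and $\pi(y_0+\ell^{-\gamma})=o(1)$.

By the same inequality $\pi$ is log-concave, so $\pi(y_0+j\ell^{-\gamma})\le e^{-2j}$ for $j\ge1$. The lower tail is treated identically, and subadditivity gives $\|\exp(\ell^\gamma|\varphi-y_0|)\|_\ell\le C$. Translation invariance gives $\langle\varphi\rangle_0=0$, whence $|y_0|\le C\ell^{-\gamma}$. This proves (9).

Now fix a large side $\ell_c$ such that the sum of $200\ell^{-\gamma}$ over all larger sides is at most $1$. Let $Q_c\subset Q$ be cubes of sides $\ell_c$ and $\ell$, and let $x\in Q$. Then
$$\big\|e^{200|t_{Q_c}-t_Q|}\big\|_\ell\le Ce^{\zeta^2\ell^3},\qquad\big\|e^{|t_x-t_Q|/100}\big\|_\ell\le Ce^{\zeta^2\ell^3}.\tag{11}$$
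At $\zeta=0$ the first bound is Hölder's inequality along the chain of nested cubes. The second follows from it and (8) by the Cauchy–Schwarz inequality. Then (7) extends both to $\zeta>0$.

We also need a sharper local bound. Take $k\le13$ distinct lattice lines parallel to the axes, and mark on each a site within distance two of $x$. Call the mean $X$ of the $k$ marked values of $t$ a *$k$-line average* near $x$. If $x\in Q_c$, then
$$|X-t_{Q_c}|\le\frac1{2k}\sum_{e\in A}|\nabla_et|\tag{12}$$
for a deterministic set $A$ of edges within bounded distance of $x$.

Indeed, a line meeting a finite set $\Xi\subset\mathbb Z^3$ contains at least two edges of its boundary $\partial\Xi$. So each of the two averages gives $\Xi$ a weight at most $|\partial\Xi|/2k$. This is the cut condition for a flow from one average to the other with capacities $1/2k$. It covers all finite cuts, since a set with finite boundary is finite or cofinite. The data are rational, so finitely many augmenting paths produce the flow. Summation by parts gives (12), and there are only finitely many configurations up to translation.

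### 4.3. Number of inserted bonds

Take $\zeta=0$ and condition on all variables except $t_x$. Put $H'=H-s_x\nabla_x^T\nabla_x$, and let $\mu_1,\dots,\mu_6$ be the eigenvalues of $\nabla_xH'^{-1}\nabla_x^T$. The logarithmic derivative of the conditional density is at most
$$\frac12-\frac12\sum_i\frac{s_x\mu_i}{1+s_x\mu_i}.$$
The neighbours of $x$ are mutually non-adjacent. Test vectors supported on them give $\nabla_xH'^{-1}\nabla_x^T\ge\operatorname{diag}(1/H'_{yy})_{y\sim x}$.

Let $h_1\ge h_2\ge h_3$ be the largest values of $t$ at graph distance one or two from $x$. Each such site enters at most two of the six numbers $H'_{yy}$. Hence four of the $\mu_i$ exceed $ce^{-h_2}$, and two exceed $ce^{-h_3}$. The logarithmic derivative is thus below $-2/7$ for $t_x\ge h_3+C$, and below $-9/7$ for $t_x\ge h_2+C$. Integration bounds the conditional mean of $s_x$ by $Ce^{(5h_2+2h_3)/7}$.

Two distinct sites lie on at least five lattice lines, and three lie on at least seven. So $(5h_2+2h_3)/7\le X$ for some $7$-line average near $x$. Summing over these averages,
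$$\frac1N=\langle s_x\rangle_0\le C\sum_X\langle e^X\rangle_0\le C\langle e^{11\bar t}\rangle_0^{1/11}.$$
For the last step, take $Q\supset Q_c$ of side $L/4$ and write
$$X=(X-t_{Q_c})+(t_{Q_c}-t_Q)+(t_Q-\bar t)+\bar t.$$
Apply Hölder's inequality with exponents $1.15,200,200,11$. The first term is controlled by (8) and (12), since $1.15/14<0.083$, and the second by (11). The third is the mean of $t_Q-t_{Q'}$ over all translates $Q'$ of $Q$. Each such difference is a sum of two translates of functions covered by (9), with $\ell=L/2$.

The ratio $e^{\bar t}/\bar s$ is at most $1$ and is independent of $N\bar s\sim\chi^2_1$. We have shown that its eleventh moment is at least $c$. So it exceeds some $c>0$ with probability at least $c$. Independently, $\bar s\ge\delta^2\zeta^2$ with probability at least $e^{-\delta^2\zeta^2N}$. For a small fixed $\delta$, convexity now gives
$$Z_\zeta/Z_0\ge\big\langle(1+\zeta e^{\bar t/2})^N\big\rangle_0\ge c\,e^{(c\delta-\delta^2)\zeta^2N}\ge e^{c'\zeta^2N}.\tag{13}$$

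Since $\langle y^{|D|}\rangle=Z_{y\zeta}/Z_\zeta$, Markov's inequality with (7) and (13) shows that the event
$$\Omega=\{c\zeta^2N\le|D|\le C\zeta^2N\}$$
has probability tending to one. Therefore $\kappa\asymp\zeta^2\asymp z^2$. We write $\langle\cdot\rangle_*$ for the average conditioned on $\Omega$. This event depends only on $D$, so the correspondence of Section 3 remains valid.

### 4.4. Soft regions

Call a cube *depleted* if at most $\varepsilon\ell^3$ of its sites have $s_x>\varepsilon\zeta^2$. If all cubes are depleted, then
$$\prod_x(1+\zeta\sqrt{s_x})e^{-s_x/4}\le e^{2\sqrt\varepsilon\zeta^2N}.$$
For a small fixed $\varepsilon$, the substitution used in (7), together with (13), gives $\|1_{\rm depleted}\|_\ell\le e^{-c\zeta^2\ell^3}$. Let $\ell_*\asymp\kappa^{-1/3}$ be the first side for which this bound is below $e^{-3}$. We call cubes of side $\ell_*$ *cells*.

A cell $V$ is *soft* if $t_V<\log\zeta^2-C_0$. If it is soft but not depleted, then
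$$\ell_*^{-3}\sum_{x\in V}e^{(t_x-t_V)/100}\ge\varepsilon(\varepsilon e^{C_0})^{1/100}.$$
By (11), a large constant $C_0$ gives the first of the bounds
$$\|1_{\rm soft}\|_{\ell_*}\le e^{-2},\qquad\Big\langle\exp\Big(600\sum_{\{V,V'\}\in\mathcal P}|t_V-t_{V'}|\Big)\Big\rangle\le e^{|\mathcal P|}.\tag{14}$$
In the second, $\mathcal P$ is any set of pairs of cells sharing a face. To prove it, split the pairs into 24 classes by direction and parity. The pairs of one class lie in distinct cubes of a translated grid of side $2\ell_*$. Hölder's inequality and (9) then bound the average by $\exp(C\ell_*^{-\gamma}|\mathcal P|)$, which suffices for small $z$.

Call a cube of side $\ell\ge\ell_*$ *stiff* if it contains a cell that is not soft. We allow $\ell=L$, meaning the whole lattice. Let $Q_1,\dots,Q_m$ be distinct cubes of side $\ell$ in the same one of the eight parity classes, and let $V_i\subset Q_i$ be cells. Then
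$$\Big\langle\prod_i(\kappa e^{-t_{V_i}})^{200}\,1_{Q_i\ \rm stiff}\Big\rangle\le C^m,\qquad\big\langle(\kappa e^{-t_V})^{200}\big\rangle_*\le C.\tag{15}$$

For the first bound, follow a Hamiltonian cycle through the cells of $Q_i$, starting at $V_i$, until the first cell that is not soft. Such a cycle exists on a grid of even side, and none is needed if $\ell=\ell_*$. Suppose this takes $j_i$ steps. Then $\kappa e^{-t_{V_i}}$ is at most $C\exp\sum|t_V-t_{V'}|$, summed along these steps. By (14) and the Cauchy–Schwarz inequality, given values $j_1,\dots,j_m$ contribute at most $C^me^{-\sum j_i/2}$. Summing over them proves the bound.

For the second bound, it remains to treat the event that all cells are soft. Its probability is at most $e^{-c\kappa N}$. Let $\tau$ be the largest cell average. By (14), $\langle e^{600(\tau-t_V)}\rangle\le Ne^{3L}$.

On $\Omega$, the set $D$ contains $k=60000$ distinct sites $x_i$ in distinct cells $V_i$. Given $t$, a site belongs to $D$ with probability at most $s_x^{1/100}$. Summing over the choices of sites and using (11),
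$$\langle e^{-600\tau}1_\Omega\rangle\le\sum\Big\langle\prod_{i=1}^ke^{(t_{x_i}-t_{V_i})/100}\Big\rangle\le(CN)^k.$$
Hölder's inequality with three equal exponents now shows that the remaining contribution tends to zero as $L\to\infty$. This proves (15).

We can now bound local compliances. The ends of an edge $e$ are joined by five short paths: the edge itself and four detours around adjacent squares. Let $r_e$ be the minimum, over these paths, of the largest inverse stiffness on the path. Each edge belongs to a bounded number of such paths, so
$$U_s(\psi)\ge c\sum_e\frac{\psi_e^2}{r_e}\quad\text{for }\psi=\lambda\xi+\nabla u,\qquad\text{and hence}\quad\nabla H^{-1}\nabla^T\le C\operatorname{diag}(r_e).\tag{16}$$

The inequality $s\le1/r_e$ holds at both ends of $e$ and at one further site on each detour. These six sites lie on five lines parallel to $e$ and on four lines along each of the other axes. Thus $r_e\le\sum_Xe^{-X}$, where the sum runs over the $13$-line averages near an end of $e$.

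Take $Q_c\subset V$ containing that end, and write
$$-X=(t_{Q_c}-X)+(t_V-t_{Q_c})-t_V.$$
Apply Hölder's inequality with exponents $2.15,200,200$, using (8), (11), (12) and (15). This is allowed because $2.15/26<0.083$ and $1/2.15+1/100<1/2.1$. The sets $A$ belonging to different cubes of one parity class are disjoint. For edges $e_i\subset Q_i$ we obtain
$$\Big\langle\prod_{i=1}^m(\kappa r_{e_i})^p\,1_{Q_i\ \rm stiff}\Big\rangle\le C^m,\qquad\langle(\kappa r_e)^p\rangle_*\le C,\qquad p=2.1.\tag{17}$$

## 5. Density of vibrational states

The matrices $M$ and $H$ share their thermal displacements but not their spectra. We recover spectral information from the fact that many soft modes would make large displacements too likely.

### 5.1. Counting of soft modes

Let $\nu(\Sigma,\Lambda)$ be the number of eigenvalues of $\Sigma$ that are at least $\Lambda$. Partition the sites into half-open cubes $Q$ of side $\ell$, where $\ell_*\le\ell\le L$. Assign each edge to the cube of its initial site.

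Let $v_Q=W_Q\nabla u$, where the deterministic matrix $W_Q$ acts on the edges of $Q$ and $|W_Q|^2\le\kappa\sigma^2$. Let $\Sigma$ be the covariance of $v=(v_Q)$ given $B$. We prove that
$$\frac1N\langle\nu(\Sigma,\Lambda)\rangle_*\le\frac C{\ell^3}\Big[\Big(\frac{\sigma^2}\Lambda\Big)^q+\eta_\ell\Big],\qquad q=2.05,\tag{18}$$
where $\eta_\ell=e^{-(\ell/\ell_*)^3}$ for $\ell<L$ and $\eta_L=0$. The matrix $\Sigma$ is at most eight times the direct sum of its restrictions to the parity classes. So we may restrict $v$ to one class, with $m$ cubes.

By (16), the covariance of $v$ given $s$ is dominated by a block-diagonal matrix. Its blocks have traces $\tau_Q=C\sum_e|W_{Q,e}|^2r_e$, where $W_{Q,e}$ are the columns of $W_Q$. Gaussian means of convex functions increase with the covariance. Hence, for any set $\mathcal I$ of cubes, the conditional mean of $\exp\sum_{Q\in\mathcal I}|v_Q|^2/4\tau_Q$ is at most $2^{|\mathcal I|/2}$.

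Using $y^p\le Ce^{y/4}$, Jensen's inequality and (17), we get
$$\Big\langle\prod_{Q\in\mathcal I}|v_Q|^{2p}1_{Q\ \rm stiff}\Big\rangle\le(C\sigma^{2p})^{|\mathcal I|},\qquad\langle(\operatorname{tr}\Sigma_{QQ})^p\rangle_*\le\langle|v_Q|^{2p}\rangle_*\le C\sigma^{2p}.\tag{19}$$
If $\sigma^2\ge\Lambda/4$, then (18) follows from $\nu\le\operatorname{tr}\Sigma/\Lambda$. If $\ell=L$, it follows from $\nu\le(\operatorname{tr}\Sigma/\Lambda)^q$.

Otherwise let $\delta<1/2$ be the bracket in (18), and put $h=\Lambda/(24\log(1/\delta))$. Since $p>q$, we have $(\sigma^2/h)^p\le C\delta$. Let $Y(v)$ count the cubes with $|v_Q|^2>h$. Then $Y\le Y_1+Y_2$, where $Y_1$ counts the stiff cubes among them and $Y_2$ counts all cubes that are not stiff.

Expand $e^{2Y_1}$ and $e^{2Y_2}$ as products over cubes. By (19) and (14), both have mean at most $(1+C\delta)^m$. Since $\Omega$ has probability at least $1/2$,
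$$\langle e^Y\rangle_*\le2\langle e^Y\rangle-1\le e^{C\delta m}.$$

Let $\Pi$ be the spectral projection of $\Sigma$ on $[\Lambda,\infty)$, and put $\rho_Q=\operatorname{tr}\Pi_{QQ}$, so that $\nu=\sum\rho_Q$. For $y>0$ and an independent standard Gaussian vector $w$, consider
$$v'=v+\sqrt{2h/y}\;\Pi w.$$
The Gaussian shift formula and convexity bound the relative entropy of the law of $v'$ with respect to that of $v$ by $h\langle\nu\rangle_*/(\Lambda y)$.

If $\rho_Q\ge y$, then given $B$ the vector $v'_Q$ is centred Gaussian with mean square at least $2h$. By the Paley–Zygmund inequality, $|v'_Q|^2>h$ with probability at least $1/12$. The mean of $Y(v')$ is at most $\log\langle e^{Y(v)}\rangle_*$ plus the relative entropy. Therefore
$$\langle\#\{Q:\rho_Q\ge y\}\rangle_*\le C\delta m+\frac{12h}{\Lambda y}\langle\nu\rangle_*.$$
Integration over $\delta\le y\le1$ gives
$$\Big\langle\sum_Q\min(\rho_Q,1)\Big\rangle_*\le C\delta m+\frac12\langle\nu\rangle_*.$$
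Finally, $(\rho_Q-1)_+\le(\operatorname{tr}\Sigma_{QQ}/\Lambda)^p$ has mean at most $C\delta$ by (19). Hence $\langle\nu\rangle_*\le C\delta m$, which is (18).

### 5.2. Left part of the boson peak

Put $\mathcal N_*(\omega)=N^{-1}\langle\nu(G,\omega^{-2})\rangle_*$. This function converges to $\mathcal N$ at its continuity points.

Let $\Pi_\ell$ replace $u$ by its means over the half-open cubes of side $\ell$. On such a cube, $(1-\Pi_\ell)u=W_Q\nabla u$ with $|W_Q|^2=\operatorname{tr}\Delta_Q^{-1}\le C\ell^3$, where $\Delta_Q$ is the Neumann Laplacian. The projection $\Pi_{\ell/2}-\Pi_\ell$ has rank seven on each cube, so for it $|W_Q|^2\le C\ell^2$.

Let $\omega=\epsilon\kappa$ with $\epsilon\le1$. Choose the first side $\ell_0\ge\ell_*$ with $\eta_{\ell_0}\le\epsilon^5$, so that $\ell_0^3\le C\kappa^{-1}\log(e/\epsilon)$. For $\ell=\ell_0$, $\sigma^2=C\ell_0^3/\kappa$ and $\Lambda\asymp\omega^{-2}$, the right side of (18) is at most
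$$C\kappa\epsilon^{2q}\log^{q-1}(e/\epsilon)\le C\kappa\epsilon^{4.05}.\tag{20}$$

Next choose a power of two $\ell_1\asymp\sqrt\kappa/\omega$, which is the phonon wavelength. It exceeds $\ell_0$ for small $\kappa$. Decompose
$$1=(1-\Pi_{\ell_0})+\sum_{\ell_0<\ell\le\ell_1}(\Pi_{\ell/2}-\Pi_\ell)+\Pi_{\ell_1}.$$
If $\ell_1>L$, stop at $L$ and use $\Pi_LG=0$. Multiply the decomposition by $G^{1/2}$ on both sides. For a projection $\Pi$, the matrices $G^{1/2}\Pi G^{1/2}$ and $\Pi G\Pi$ have the same nonzero spectrum, so (18) applies to every term except the last.

We use Weyl's inequality $\nu(\sum\Sigma_i,\sum\Lambda_i)\le\sum\nu(\Sigma_i,\Lambda_i)$. Give the first term the threshold $\omega^{-2}/2$, and the term of side $\ell$ the threshold $c\omega^{-2}(\ell/\ell_1)^{1/4}$. Bound the last term by its rank. Since $7q/4>3$,
$$\mathcal N_*(\omega)\le C\kappa\epsilon^{4.05}+C\sum_{\ell\le\ell_1}\ell^{-3}(\ell/\ell_1)^{7q/4}+\ell_1^{-3}\le C\Big(\frac{\omega^4}{\kappa^3}+\frac{\omega^3}{\kappa^{3/2}}\Big).\tag{21}$$
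The required size of $L$ does not depend on $\omega$.

For the lower bound, let $\omega\le\kappa^{3/2}$, and let $\Pi$ project on the nonzero wave vectors of length at most $\delta\omega/\sqrt\kappa$. Operator convexity of the inverse gives
$$\langle G\rangle_*=\langle H^{-1}\rangle_*\ge\langle H\rangle_*^{-1}\ge c(\kappa\Delta)^{-1}.$$
Split $\operatorname{tr}\Pi G$ into the contributions of frequencies above $\omega$, below $\delta^2\omega$, and between these values. Use (21) for the second group. For large $L$ this gives
$$c\delta\omega\kappa^{-3/2}\le\frac1N\langle\operatorname{tr}\Pi G\rangle_*\le C(\delta^3+\delta^2)\omega\kappa^{-3/2}+\frac{\mathcal N_*(\omega)}{\delta^4\omega^2}.$$
A small constant $\delta$ yields the first part of (3).

### 5.3. Right part and top of the boson peak

Equation (19) with $\ell=L$ and $v=u$ gives
$$\langle\operatorname{tr}G\rangle_*\le CN/\kappa.\tag{22}$$
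Hence $\mathcal N_*(\omega)\le C\omega^2/\kappa$. Together with (21), this proves (2).

It remains to show that the excess modes exist. We use the projection $P=1-B^TGB$ on the states of self-stress, which has rank $n$. A superscript will denote the removal of columns from $M$ or $G$.

On $\Omega$, the matrix $M^{ij}$ is almost surely nondegenerate. To see this, note that some site $x_0$ keeps two columns, and all sites except two, $x_1$ and $x_2$, keep at least one. Take a spanning tree in which the path from $x_1$ to $x_2$ passes through $x_0$. Cut an edge of this path at $x_0$, and root the two pieces at $x_1$ and $x_2$. Give each other site the edge to its parent, and give $x_0$ also the cut edge. Columns supported on these edges have rank $N-1$, so a minor of the remaining columns is a nonzero polynomial.

Suppose that $M=M'+b_jb_j^T$ with $M'$ fixed and nondegenerate, and that the Gaussian vector $a=a_j$ is weighted by $(\det M)^{-1/2}$. For every fixed vector $f$ we claim that
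$$\mathbb E_a|\nabla_jM^{-1}f|^2\ge\tfrac23\,\mathbb E_a(b_j^TM'^{-1}f)^2.\tag{23}$$
Diagonalize $\nabla_jM'^{-1}\nabla_j^T$, with eigenvalues $\mu_k$. Put
$$w=\nabla_jM'^{-1}f,\qquad\Psi=1+\sum_k\mu_ka_k^2,\qquad\alpha_k=1-\mu_ka_k^2/\Psi.$$
The weight is $\Psi^{-1/2}$, and $(\nabla_jM^{-1}f)_k=w_k-\mu_ka_k(a\cdot w)/\Psi$. Averaging this component over the signs of the coordinates of $a$ gives $w_k\alpha_k$. So the left side of (23) is at least $\sum w_k^2\,\mathbb E_a\alpha_k^2$. Integration by parts gives $\mathbb E_a(a\cdot w)^2=\sum w_k^2\,\mathbb E_a\alpha_k$.

Given the other coordinates, $\alpha_k=(1+y^2)^{-1}$ with $y$ proportional to $a_k$. The ratio of its second and first conditional moments is, for some $\lambda\ge0$,
$$\frac{\int(1+y^2)^{-5/2}e^{-\lambda y^2}dy}{\int(1+y^2)^{-3/2}e^{-\lambda y^2}dy}.$$
It increases with $\lambda$ and equals $2/3$ at $\lambda=0$. This proves (23).

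For $i\ne j$ we have $P_{jj}=(1+b_j^TG^jb_j)^{-1}=\det M^j/\det M$. The number $\beta=(1+b_j^TG^{ij}b_j)^{-1}$ is at most $P_{jj}$ and does not depend on $a_i$. Apply (23) first to the column $j$ of $M$ and then to the column $i$ of $M^j$:
$$\langle|\nabla_jG\nabla_i^T|^2\rangle_*\ge\tfrac23\Big\langle\sqrt{\beta/P_{jj}}\;|\nabla_iG^jb_j|^2\Big\rangle_*\ge\tfrac49\Big\langle\sqrt{\beta/P_{jj}}\;(b_i^TG^{ij}b_j)^2\Big\rangle_*.$$
The inserted factor is at most one. It converts the weight into $\sqrt\beta\,(\det M^j)^{-1/2}$, as the second step requires.

Two rank-one inversions give $P_{ij}=-P_{ii}\,\beta\,b_i^TG^{ij}b_j$. Put $\Gamma=\nabla G\nabla^T$. Since $\beta\le P_{jj}$ and each edge enters at most four columns,
$$\langle\operatorname{tr}\Gamma^2\rangle_*\ge c\,\Big\langle\sum_{i\ne j}\frac{P_{ij}^2}{P_{ii}^2P_{jj}^2}\Big\rangle_*.$$

The set $J$ of columns with $P_{jj}\le2n/K$ has at least $K/2$ elements. On $J$, the matrix $P_{ij}/\sqrt{P_{ii}P_{jj}}$ has unit diagonal and rank at most $n$. Its squared norm is therefore at least $|J|^2/n$, which is Welch's bound [13]. As $n\asymp\kappa N$ on $\Omega$,
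$$\langle\operatorname{tr}\Gamma^2\rangle_*\ge c\,\Big\langle\frac{K^2}{n^2}\Big(\frac{|J|^2}n-|J|\Big)\Big\rangle_*\ge\frac{cN}{\kappa^3}.\tag{24}$$

On the other hand, (20) applies to $v=\nabla u$ and gives $\langle\nu(\Gamma,(\epsilon\kappa)^{-2})\rangle_*\le CN\kappa\epsilon^{4.05}$ for all $\epsilon\le1$. By dyadic summation, eigenvalues above $(\epsilon\kappa)^{-2}$ contribute at most $CN\kappa^{-3}\epsilon^{0.05}$ to (24). By (22), eigenvalues below $\epsilon\kappa^{-2}$ contribute at most $CN\kappa^{-3}\epsilon$.

For a small constant $\epsilon$, the remaining eigenvalues carry at least half of the lower bound (24). Each is at most $C\kappa^{-2}$, so their mean number is at least $c\kappa N$. Since $\Delta\le12$, we have $\nu(\Gamma,\Lambda)\le\nu(G,\Lambda/12)$. Thus $\mathcal N_*(C\kappa)\ge c\kappa$, and (3) is proved.

## 6. Young modulus and boson peak frequency

By Section 3 it suffices to estimate $E_s$. For any $u$, the sum of $1+\nabla_eu$ over the $N$ edges along the first axis equals $N$. So (16) and the Cauchy–Schwarz inequality give
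$$E_s\ge c\Big(\frac1N\sum_{e:\,\xi_e=1}r_e\Big)^{-1}.$$
By (17), $\langle(\kappa/E_B)^2\rangle_*\le C$. Hence $E\ge c\kappa$, and a bound of this order also holds for typical realizations.

The affine choice $u=0$ gives $E_s\le2\bar s$. Relaxing only the even sites, which are mutually non-adjacent, improves this to
$$E_s\le2\bar s-\frac1N\sum_{x\ \rm even}\frac{(s_{x^+}-s_{x^-})^2}{H_{xx}},$$
where $x^\pm$ are the neighbours of $x$ along the first axis.

Given $(D,u)$, the $s_x$ are independent multiples of $\chi_1^2$ or $\chi_2^2$ variables. The mean absolute deviation of such a variable from its median is, respectively, $0.857\ldots$ or $\log2$ times its mean. Thus $\langle|s_{x^+}-s_{x^-}|\rangle\ge\langle\bar s\rangle\log2$, while $\langle H_{xx}\rangle=12\langle\bar s\rangle$. Since $\langle\bar s\rangle\to\kappa$, the Cauchy–Schwarz inequality gives
$$E\le\Big(2-\frac{\log^22}{24}\Big)\kappa\le1.98\,\kappa.$$
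This proves (1).

Combining (1) and (2), we find
$$\frac{\mathcal N(\omega)}{\mathcal N_D(\omega)}\le C\kappa^{-1/2}\min\Big\{\kappa^{1/2}+\frac\omega\kappa,\ \frac\kappa\omega\Big\}.$$
By (3), this ratio is at least $c$ for $\omega\le\kappa^{3/2}$, and at least $c\kappa^{-1/2}$ at $\omega=C\kappa$. Its maximum is therefore of order $\kappa^{-1/2}$, and half of the maximum can be reached only at $\omega_b\asymp\kappa\asymp E$. This completes the proof of the Theorem.

## 7. Conclusion

With equilibrated bonds, the nearest-neighbour model of [2] has the same distributions of the modulus and of the thermal displacements as a network of ordinary springs. For small $\kappa$ this leads to the relations $E\asymp\omega_b\asymp\kappa$, to the Debye exponent at low frequencies, and to a boson peak of relative height $\asymp\kappa^{-1/2}$. The Wishart approximation thus gives the correct exponents in this ensemble. Its value $2\kappa$ is the affine modulus of the spring network and strictly exceeds the true modulus.

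The bounds concern the integrated density of states and hold up to constants, so they do not determine the detailed shape of the peak or the plateau above it. The equilibrium weight is essential to Section 3. The corresponding statements for unweighted bonds are not proved here.
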